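\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\post}{\overline{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\qquad$\square$}

\begin{document}
\title{\bf About the coverage of credible intervals\\ at slow rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the frequentist coverage of credible intervals for a real functional, based on $n$ i.i.d.\ observations from a dominated and identifiable model of any dimension, with an arbitrary fixed prior. Suppose that the posterior distribution of the functional, recentred and divided by a nonrandom number $a_n$, converges in probability to a nondegenerate law which depends on the parameter only. We show that the possible limits are exactly the self-decomposable laws. If $a_n\ge n^{-\beta}$ infinitely often for some $\beta<1/2$, or for some $\beta<1$ when the limit is not normal, then the coverage has lower limit zero at prior-almost every parameter. This holds for all intervals of length $O(a_n)$, Bayesian or not, and both thresholds are optimal.

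The proof goes through a more general theorem, which allows a random scale and replaces convergence by tightness and a lower bound on the posterior tails. We check these conditions for the value of the log-density at a point, under every logistic Gaussian prior with continuous paths on a compact space for which the rate is slow in the above sense with $\beta<1/2$. The failure of coverage that Cox and Freedman found with conjugate Gaussian priors thus depends neither on conjugacy nor on the use of Bayes' rule to build the intervals.
\end{abstract}

\section{Introduction}\label{I}
A statement about a posterior distribution is much easier to prove when the data follow a mixture over the prior than when they follow one fixed distribution. This distinction organizes the paper by Birg\'e (2015), which is our starting point. A concentration bound is first proved there under a local mixture. In parametric models, where the rate is $1/\sqrt n$, it is then carried over to the true distribution. At slower rates this step is not available and only a risk bound for Bayes estimators is obtained. Our aim is to show that, for real functionals and at the scale of the posterior itself, the passage from the mixture to a fixed distribution is in general impossible at slow rates. The most concrete consequence concerns the coverage of credible intervals.

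The framework is as follows. The sample space $\XX$ and the parameter set $S$ are standard Borel spaces. The model $\{P_t,\,t\in S\}$ has jointly measurable densities $f_t(x)$ with respect to a $\sigma$-finite measure $\mu$, and distinct parameters give distinct distributions. We fix a prior $\nu$ on $S$, which does not depend on $n$, and a measurable function $\psi:S\to\RR$. Under $\PP$, the parameter $\bs$ has distribution $\nu$ and, given $\bs=s$, the observations $X_1,X_2,\ldots$ are i.i.d.\ with distribution $P_s$. We denote this conditional probability by $\PP_s$ and set $\theta=\psi(\bs)$. If $I_n$ is an interval computed from $X_1,\ldots,X_n$, its coverage at $s$ is
\[
c_n(s)=\PP_s[\psi(s)\in I_n].
\]
We shall say that the intervals $I_n$ {\em collapse} at $s$ if $\liminf_n c_n(s)=0$.

For credible intervals of level $1-\alpha$, one has $\int c_n\,d\nu\ge1-\alpha$ for all $n$. A frequentist would like $c_n(s)$ itself to be large, at least for the values of $s$ that the prior regards as typical. Positive answers come from semiparametric Bernstein--von Mises theorems. These give a normal limit at rate $1/\sqrt n$, as in Bickel and Kleijn (2012) and Castillo and Rousseau (2015), or an exponential limit at rate $1/n$, as in Kleijn and Knapik (2012). In the other direction, Cox (1993) and Freedman (1999) proved that certain credible regions collapse at almost every parameter in linear models with Gaussian priors. The coverage of intervals for linear functionals in such models was analyzed by Knapik, van der Vaart and van Zanten (2011) and by Sniekers and van der Vaart (2015). These four papers rely on an explicit formula for the posterior. The lower bounds of Low (1997) apply to all procedures, but they concern coverage which is uniform over a class. Uniform bounds need not hold at individual parameters, as shown for estimation by Brown, Low and Zhao (1997).

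We shall prove three results. Theorem~\ref{T-main} considers a posterior which is tight at some scale $\sigma_n$, with tails no lighter than $\exp[-z^p]$ at that scale. It says that intervals with length of order $\sigma_n$ can avoid collapse on a set of positive prior mass only if $\sigma_n\le n^{-1/p+o(1)}$ on that set. Theorem~\ref{T-shape} shows that this tail condition is automatic when the posterior has a nondegenerate limiting shape at a nonrandom rate. Such a limit must be self-decomposable, which gives every $p>2$, and every $p>1$ if it is not normal. Up to factors $n^{o(1)}$, the two classical rates $1/\sqrt n$ and $1/n$ are therefore the slowest ones at which a normal and a non-normal limit, respectively, can have a frequentist meaning on a set of positive prior mass. Finally, Theorem~\ref{T-GP} deals with density estimation under Gaussian priors, where our conditions can be checked from the covariance alone. There, under a two-sided condition on the rate, even some unbounded enlargements of the intervals do not prevent collapse.

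\paragraph{Some notations}
We denote by $\FF_n$ the $\sigma$-algebra generated by $X_1,\ldots,X_n$, by $\post_n$ the posterior distribution on $S$ and by $\pi_n$ its image by $\psi$. A statistic indexed by $n$ is $\FF_n$-measurable. The credible interval of level $1-\alpha\in(0,1)$ is the closed interval between the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of $\pi_n$. To enlarge it by a factor $L$ means to multiply its length by $L$ and keep its midpoint. The length of $I$ is $|I|$. When $\nu(B)>0$ we write $\PP_B=\PP[\,\cdot\,|\,\bs\in B]$. Convergence of distributions on $\RR$ is weak convergence.

In our framework $\bs$ is almost surely a function of the whole sequence of observations, by the theorem of Doob (1949); see Ghosal and van der Vaart (2017, Section~6.2). Hence
\begin{equation}
\post_n(B)\longrightarrow\mathbf{1}_B(\bs)\quad\PP\mbox{-a.s., for every measurable }B\subset S.
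\label{Eq-Doob}
\end{equation}
The prior $\nu(\cdot|B)$ has posterior $\post_n(\cdot|B)$, and the variation distance between the latter and $\post_n$ tends to zero $\PP_B$-a.s. A limit theorem for $\pi_n$ under $\PP_B$ therefore remains true when the prior is replaced by $\nu(\cdot|B)$.

\section{A toy example}\label{T}
The mechanism is easiest to see when $\pi_n$ is exactly normal with a nonrandom standard deviation $a_n$, as it is for linear functionals in conjugate Gaussian models, and when coverage holds uniformly.

\begin{proposition}\label{P-toy}
In this situation, suppose that for some $n$ and $L$ an estimator $\widehat\theta_n$ satisfies $\PP_s[|\widehat\theta_n-\psi(s)|\le La_n]\ge3/4$ for all $s\in S$. Then $a_{kn}\le4La_n/\sqrt k$ for all integers $k\ge16$.
\end{proposition}
{\em Proof:} Cut a sample of size $kn$ into $k$ blocks of size $n$, compute the estimator on each block and let $M$ be a median of the results. By Hoeffding's Inequality, $\PP_s[|M-\psi(s)|>La_n]\le e^{-k/8}$ for all $s$, hence $\PP[|M-\theta|>La_n]\le e^{-k/8}$. Now condition on the data instead. If $Z$ is standard normal and $z=La_n/a_{kn}$, the same probability is at least $\PP[|Z|>z]\ge\exp[-z^2/2-z]$. It follows that $z\ge\sqrt{1+k/4}-1\ge\sqrt k/4$.\cqfd\vspace{2mm}

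Coverage can thus be amplified by repetition, because the blocks are independent given $\bs$, whereas the tails of the posterior limit the accuracy of any procedure. The amplification step is the median device of Nemirovsky and Yudin (1983), which Minsker, Srivastava, Lin and Dunson (2017) applied to posterior distributions. To turn it into a general obstruction we have to deal with an arbitrarily small coverage, which only holds on a small part of $S$, and with a scale which is random and not monotone. We also have to explain why the posterior should have tails at all.

\section{Coverage and rate of convergence}\label{A}
\subsection{Our assumptions}\label{A1}
We are given statistics $T_n$ and $\sigma_n>0$, to be thought of as a centre and a scale for $\pi_n$. For $z>0$ we consider the annulus
\[
A_n(z)=\left\{y\in\RR\,\left|\,z\sigma_n<|y-T_n|<2z\sigma_n\right.\right\}.
\]
\begin{assumption}\label{A-scale}
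The sequence $W_n=(\theta-T_n)/\sigma_n$ is tight under $\PP$.
\end{assumption}
\begin{assumption}\label{A-tail}
For some $p>0$,
\[
\lim_{z\to+\infty}\,\limsup_{n\to+\infty}\,\PP\left[\pi_n(A_n(z))<\exp[-z^p]\right]=0.
\]
\end{assumption}
Both assumptions involve the mixture $\PP$ only. By Markov's Inequality, the first one implies that $|I_n|/\sigma_n$ is tight when $I_n$ is a credible interval enlarged by a constant factor. In the second one, $z$ is fixed while $n$ tends to infinity, so that no control of large deviations is needed. The normalized posterior is not required to converge, and its shape may remain random.

\subsection{A basic non-asymptotic bound}\label{A2}
The following proposition replaces the median of our toy example. Given $k$ and $n$, we set $N=kn$ and call {\em block intervals} the $k$ versions of $I_n$ computed from the $k$ consecutive blocks of size $n$ in $X_1,\ldots,X_N$.

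\begin{proposition}\label{P-basic}
Assume that $c_n(s)\ge\eps>0$ for all $s\in B$ and let $m=\lfloor4/\eps\rfloor$. Let the number $\ell\ge0$ and the finite unions of intervals $C_0,\ldots,C_m$ be $\FF_N$-measurable, the distance between any two of these sets being larger than $\ell$. Let $E$ be the event that at most $\eps k/4$ block intervals are longer than $\ell$. Then there is an $\FF_N$-measurable index $\widehat\imath$ such that
\begin{equation}
\PP_s\left[E\cap\{\psi(s)\in C_{\widehat\imath}\}\right]\le e^{-\eps k/8}\quad\mbox{for all }s\in B.
\label{Eq-basic1}
\end{equation}
Consequently,
\begin{equation}
\EE\left[\mathbf{1}_E\min_{0\le i\le m}\post_N\left(B\cap\psi^{-1}(C_i)\right)\right]\le e^{-\eps k/8}.
\label{Eq-basic2}
\end{equation}
\end{proposition}
{\em Proof:} A block interval of length at most $\ell$ meets at most one of the $C_i$. One of these sets is therefore met by at most $k/(m+1)<\eps k/4$ such intervals, and we let $\widehat\imath$ be the first index with this property. If $E$ holds and $\psi(s)\in C_{\widehat\imath}$, fewer than $\eps k/2$ block intervals contain $\psi(s)$. Under $\PP_s$ their number is binomial with parameters $k$ and $c_n(s)\ge\eps$, and (\ref{Eq-basic1}) follows from Chernoff's bound. To get (\ref{Eq-basic2}), integrate over $s\in B$ and condition on $\FF_N$.\cqfd

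\subsection{The main theorem}\label{A3}
\begin{theorem}\label{T-main}
Let Assumptions~\ref{A-scale} and \ref{A-tail} hold and let $I_n$ be any intervals such that $|I_n|/\sigma_n$ is tight under $\PP$. Let $B^*=\{s\in S\,|\,\liminf_nc_n(s)>0\}$. Then
\begin{equation}
\PP\left[\bs\in B^*\mbox{ and }\sigma_n>n^{-\beta}\right]\longrightarrow0\quad\mbox{for all }\beta<1/p.
\label{Eq-main}
\end{equation}
In particular, if $\limsup_n\PP[\sigma_n>n^{-\beta}]=1$ for some $\beta<1/p$, the intervals $I_n$ collapse at $\nu$-almost every $s$.
\end{theorem}
The proof is given in Section~\ref{P}. In the last case, the choice $I_n=[\widehat\theta_n-L\sigma_n,\widehat\theta_n+L\sigma_n]$ shows that every estimator $\widehat\theta_n$ satisfies
\begin{equation}
\limsup_{n\to+\infty}\PP_s\left[|\widehat\theta_n-\psi(s)|>L\sigma_n\right]=1\quad\mbox{for all }L>0\mbox{ and $\nu$-almost all }s.
\label{Eq-estim}
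\end{equation}
The rate $\sigma_n$, which $T_n$ achieves under the mixture, is then achieved by no estimator on any set of parameters with positive prior mass. There is no contradiction here, since the bad sample sizes depend on $s$.

Assumption~\ref{A-tail} cannot be removed. Let $\theta$ be uniform on $[0,1)$ and let $X_i=(K_i,\lfloor2^{K_i}\theta\rfloor)$, where the integers $K_i$ are i.i.d., independent of $\theta$, and $\PP[K_i\ge j]=2^{-j/\beta}$ for $j\ge0$. The posterior is uniform on a dyadic interval of length $\sigma_n=2^{-\max_iK_i}$, which is of exact order $n^{-\beta}$ in probability. However small $\beta>0$ is, the credible interval enlarged by the factor $1/(1-\alpha)$ always contains $\theta$.

\section{The case of a convergent posterior distribution}\label{B}
We begin with normal limits, for which the scale may depend on the data in an arbitrary way.

\begin{corollary}\label{C-normal}
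Let $\nu(B)>0$ and assume that the posterior distribution of $(\theta-T_n)/\sigma_n$ converges to $\mathcal N(0,1)$ in $\PP_B$-probability.

(i) If $\limsup_n\PP_B[\sigma_n>n^{-\beta}]=1$ for some $\beta<1/2$, any intervals such that $|I_n|/\sigma_n$ is tight under $\PP_B$ collapse at $\nu$-almost every $s\in B$.

(ii) If $(T_n-\psi(s))/\sigma_n$ is tight under $\PP_s$ for each $s\in B$, then $n^\beta\sigma_n\to0$ in $\PP_B$-probability for all $\beta<1/2$.
\end{corollary}
{\em Proof:} For the prior $\nu(\cdot|B)$, our assumptions hold with every $p>2$, which gives (i). In case (ii), $B$ is the increasing union over $L\in\mathbb N$ of the sets of its points at which the intervals $[T_n-L\sigma_n,T_n+L\sigma_n]$ do not collapse, and (\ref{Eq-main}) applies to each of these sets.\cqfd\vspace{2mm}

When the scale is not random, nothing needs to be assumed about the limit. We recall that the distribution of a variable $W$ is {\em self-decomposable} if, for each $c\in(0,1)$, it is also the distribution of $cW+Y$ for some $Y$ independent of $W$. Such distributions are infinitely divisible (Sato, 1999, Proposition~15.5). A distribution is nondegenerate if it is not a point mass.

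\begin{theorem}\label{T-shape}
Let $\nu(B)>0$, let $a_n$ be positive numbers and let $(G_s)_{s\in B}$ be a measurable family of nondegenerate distributions. Assume that the posterior distribution of $(\theta-T_n)/a_n$ converges to $G_{\bs}$ in $\PP_B$-probability. Let $I_n$ be any intervals such that $|I_n|/a_n$ is tight under $\PP_B$, for instance credible intervals enlarged by a constant factor.

(i) For $\nu$-almost every $s\in B$, $G_s$ is self-decomposable.

(ii) If $a_n\ge n^{-\beta}$ for some $\beta<1/2$ and infinitely many $n$, the $I_n$ collapse at $\nu$-almost every $s\in B$.

(iii) If $a_n\ge n^{-\beta}$ for some $\beta<1$ and infinitely many $n$, the $I_n$ collapse at $\nu$-almost every $s\in B$ for which $G_s$ is not normal.
\end{theorem}
{\em Proof:} Replacing $\nu$ by $\nu(\cdot|B)$, we may assume that $B=S$. Let us first show that
\begin{equation}
a_n\longrightarrow0\qquad\mbox{and}\qquad a_{n+1}/a_n\longrightarrow1.
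\label{Eq-an}
\end{equation}
Let $H_n$ be the distribution under $\PP$ of the difference between two conditionally independent draws from $\pi_n$. After division by $a_n$ it converges to some $H$, which is a mixture of the symmetrized $G_s$ and is therefore nondegenerate. Since $H_n\to\delta_0$ by (\ref{Eq-Doob}), we get $a_n\to0$. Next, given $\FF_n$, the density of $X_{n+1}$ is $\overline f_n(x)=\EE[f_{\bs}(x)|\FF_n]$, and $(d\post_{n+1}/d\post_n)(t)=f_t(X_{n+1})/\overline f_n(X_{n+1})$. Hence, for the total variation norm,
\[
\frac12\|H_{n+1}-H_n\|\le\EE\|\post_{n+1}-\post_n\|\le\int\EE\left|f_{\bs}(x)-\overline f_n(x)\right|d\mu(x).
\]
The integrand tends to zero for $\mu$-almost all $x$ by martingale convergence and is bounded by the integrable function $2\EE[f_{\bs}(x)]$, so the integral tends to zero. Thus $H_{n+1}$ converges to $H$ after division by either $a_n$ or $a_{n+1}$, and the convergence of types theorem gives (\ref{Eq-an}).

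Fix $c\in(0,1)$. By (\ref{Eq-an}), the first $n'\ge n$ such that $a_{n'}\le ca_n$ satisfies $a_{n'}/a_n\to c$. Let $W_n=(\theta-T_n)/a_n$ and let $Q_n$ be its conditional distribution given $\FF_n$. Then
\[
W_n=(a_{n'}/a_n)W_{n'}+Y_n\quad\mbox{with}\quad Y_n=(T_{n'}-T_n)/a_n.
\]
The sequences $W_n$ and $W_{n'}$ are tight, and so is $Y_n$. Along a subsequence, the vector $(Q_n,Q_{n'},W_n,W_{n'},Y_n)$ converges in distribution to some $(G,G,W,W',Y)$, where the random measure $G$ is distributed as $G_{\bs}$ and $W=cW'+Y$. Since $Y_n$ is $\FF_{n'}$-measurable,
\[
\EE\left[F(Q_{n'},Y_n)\varphi(W_{n'})\right]=\EE\left[F(Q_{n'},Y_n)\int\varphi\,dQ_{n'}\right]
\]
for all bounded continuous functions $F$ and $\varphi$. Passing to the limit, we see that $W'$ has conditional distribution $G$ given $(G,Y)$. In the same way, $W$ has conditional distribution $G$ given $G$. Conditionally on $G$, the identity $W=cW'+Y$ is therefore the required decomposition. Almost surely such a decomposition exists for all rational $c$, hence for all $c\in(0,1)$ by tightness of the corresponding distributions of $Y$. This proves (i).

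Now let $W$ be infinitely divisible, nondegenerate and not normal. For some $r\ne0$, its L\'evy measure gives a finite mass $\lambda>0$ to the closed interval with endpoints $r$ and $1.1r$. We may write $W=W_0+\sum_{i\le M}\xi_i$ with independent terms, where $M$ is Poisson with mean $\lambda$ and the $\xi_i$ lie in this interval. Let $j=\lceil5z/(4|r|)\rceil$. For large $z$, the conditions $M=j$ and $|W_0|\le z/8$ imply that $z<|W|<2z$, so that, for some constant $C$,
\[
\PP[z<|W|<2z]\ge\frac{e^{-\lambda}\lambda^j}{2\,j!}\ge\exp[-Cz\log z].
\]
For a normal variable the same probability is at least $\exp[-Cz^2]$ when $z$ is large. Since the annuli are open, the choice $\sigma_n=a_n$ gives
\[
\limsup_n\PP\left[\pi_n(A_n(z))<e^{-z^p}\right]\le\nu\left(\left\{s\,\left|\,G_s(\{y\,|\,z<|y|<2z\})\le e^{-z^p}\right.\right\}\right).
\]
Assumption~\ref{A-tail} therefore holds for all $p>2$. It holds for all $p>1$ once the prior is conditioned on the set where $G_s$ is not normal, if this set has positive mass. Theorem~\ref{T-main}, applied with an exponent slightly larger than $\beta$, gives (ii) and (iii).\cqfd\vspace{2mm}

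The proof of (i) follows L\'evy's argument for normed sums of independent variables, the independence being supplied here by Bayes' rule. The gap between the tails of the normal law and those of the other infinitely divisible laws is also classical (Sato, 1999, Section~26). Ghosal, Ghosh and Samanta (1995) gave a criterion for the convergence of a recentred posterior in parametric models whose likelihood ratio processes converge. Part (i) needs no such structure, and the next result, to be proved in Section~\ref{P}, shows that it cannot be improved at any polynomial rate.

\begin{proposition}\label{P-all}
For every self-decomposable distribution $G$ and every $\beta>0$, there exist a model on a countable sample space, a prior, a functional and statistics $T_n$ such that the posterior distribution of $n^\beta(\theta-T_n)$ converges to $G$ in $\PP$-probability.
\end{proposition}

\paragraph{Interpretation}
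The thresholds $1/2$ and $1$ are optimal. In the translation model of the normal distribution with a normal prior, the limit is normal with $a_n=n^{-1/2}$ and the usual intervals have constant coverage. In the translation model of the exponential distribution with the same prior, the limit is a reflected exponential with $a_n=n^{-1}$ and the interval $[\min_iX_i-L/n,\min_iX_i]$ has coverage $1-e^{-L}$.

By Corollary~\ref{C-normal}, a Bernstein--von Mises theorem with valid coverage at a rate $n^{-\beta}$, $\beta<1/2$, can only hold on a set of parameters of prior mass zero. This gives a general reason for a fact which is familiar in conjugate models, namely that coverage is obtained with priors whose typical draws are rougher than the truth. It also separates intervals from $\ell_2$-balls. For the latter, in the Gaussian sequence model, Szab\'o, van der Vaart and van Zanten (2015) showed that constant enlargements restore coverage on classes of parameters which carry almost all the prior mass.

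\section{Application to density estimation}\label{C}
\subsection{Gaussian priors}\label{C1}
Let $\XX$ be a compact metric space, $\mu$ a probability with full support and $\|\cdot\|_2$ the norm of $\mathbb L_2(\mu)$. Let $S$ be the space of continuous functions $t$ on $\XX$ with $\int t\,d\mu=0$, and set
\[
f_t=\exp[t-\Lambda(t)],\qquad\Lambda(t)=\log\int e^t\,d\mu,\qquad\psi(t)=\log f_t(x_0),
\]
where $x_0\in\XX$ is fixed. The prior $\nu$ is any centred Gaussian measure on $S$. This covers all logistic priors built from a centred Gaussian process with continuous paths, since subtracting its integral from the process does not change the density. Let $\HH$ be the Cameron--Martin space of $\nu$, for which we refer to Bogachev (1998), and
\[
\omega_n(x)=\sup\left\{g(x)\,\left|\,g\in\HH,\;\|g\|_{\HH}^2+n\|g\|_2^2\le1\right.\right\},\qquad\omega_n=\omega_n(x_0),\qquad\overline\omega_n=\sup_{x\in\XX}\omega_n(x).
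\]
These numbers depend only on the covariance of the prior. For instance, for the stationary process on the circle whose Fourier coefficients of order $j\ge1$ have variance $\lambda_j=j^{-1-2\gamma}$, $\gamma>0$, we get $\omega_n^2(x)=2\sum_j\lambda_j/(1+n\lambda_j)$, and $\omega_n=\overline\omega_n$ is of exact order $n^{-\gamma/(2\gamma+1)}$.

\begin{theorem}\label{T-GP}
(i) Assume that $\omega_n\ge n^{-\beta}$ for some $\beta<1/2$ and infinitely many $n$. Then Assumptions~\ref{A-scale} and \ref{A-tail} hold for all $p>2$, with $\sigma_n=\omega_n$ and $T_n$ a posterior median. Any intervals such that $|I_n|/\omega_n$ is tight under $\PP$, and in particular credible intervals enlarged by any constant factor, collapse at $\nu$-almost every $s$.

(ii) Assume that $\omega_n$ and $\overline\omega_n$ are both of exact order $n^{-\beta}$ with $0<\beta<1/2$, and let
\[
\ell_n=o\left(n^{-\beta}(\log\log n)^{1/2-\beta}\right).
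\]
Any intervals such that $\PP_s[|I_n|>\ell_n]\to0$ for $\nu$-almost all $s$ collapse at $\nu$-almost every $s$. This applies to credible intervals enlarged by nonrandom factors $L_n=o\left((\log\log n)^{1/2-\beta}\right)$.
\end{theorem}
The proof, given in Section~\ref{P}, uses no approximation of the posterior by a normal law.

\subsection{P\'olya trees}\label{C2}
Here is an example in which the natural scale is random. Consider the dyadic P\'olya tree on $[0,1)$ with ${\rm Beta}(b_j,b_j)$ splits at level $j\ge1$, where $b_j=4^{\gamma j}$ and $\gamma>0$. It is carried by densities (Ghosal and van der Vaart, 2017, Section~3.7). Let $V_j$ be the split leading to the cell of level $j$ which contains $x_0$, and let $\theta=\sum_j\log(2V_j)$ be the log-density at $x_0$, the series being a.s.\ convergent. If this cell contains $N_j$ observations, the $V_j$ are a posteriori independent with distributions ${\rm Beta}(b_j+N_j,\,b_j+N_{j-1}-N_j)$.

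The cumulants of the logarithm of a ${\rm Beta}(u,v)$ variable are
\[
\kappa_r=(-1)^r(r-1)!\sum_{i\ge0}\left[(u+i)^{-r}-(u+v+i)^{-r}\right],
\]
so that $\kappa_2\ge u^{-1}-(u+v)^{-1}$ and $|\kappa_r|\le r!\,u^{2-r}\kappa_2$ for $r\ge3$. Let $\sigma_n^2$ be the posterior variance of $\theta$ and $J$ the first level such that $N_J\le b_J$. Level $J+1$ alone gives $\sigma_n^2\ge1/(6b_{J+1})$, while $b_j+N_j\ge b_{J-1}$ for all $j$. The standardized posterior cumulant of order $r\ge3$ is therefore $O(b_J^{1-r/2})$. For almost all $s$ the cells have probabilities of exact order $2^{-j}$, hence $b_J$ is of exact order $n^{2\gamma/(2\gamma+1)}$ in probability. The posterior is thus asymptotically normal and Corollary~\ref{C-normal} applies with $\gamma/(2\gamma+1)<\beta<1/2$. Credible intervals for $\theta$, enlarged by any constant factor, collapse at almost every $s$.

\section{Proofs}\label{P}
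\subsection{A monotone version of the scale}\label{P1}
We shall multiply gains obtained at many sample sizes, and we need to know that they are not lost in between.

\begin{lemma}\label{L-mono}
Let Assumptions~\ref{A-scale} and \ref{A-tail} hold and $\tau>0$. There exist a constant $K$ and a nonincreasing sequence of a.s.\ finite nonnegative variables $r_n$, depending on $\bs$ and on all the observations, such that $\PP[\sigma_n\le r_n\le K\sigma_n]\ge1-\tau$ for large $n$.
\end{lemma}
{\em Proof:} By Assumption~\ref{A-tail} there exist $z\ge1$ and $\eta>0$ such that, for large $n$ and with probability at least $1-\tau/2$, both $A_n(z)$ and $A_n(4z)$ have $\pi_n$-mass larger than $\eta$. Let $\rho_j$ be the smallest $\rho\ge0$ such that $\pi_j([\theta-\rho,\theta+\rho])\ge1-\eta$, and let $r_n=\sup_{j\ge n}\rho_j$. On the previous event, $[\theta-\rho_n,\theta+\rho_n]$ meets both annuli, which are at distance $2z\sigma_n$ from each other. Hence $r_n\ge\sigma_n$.

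For fixed $n$ and $K$, the variables
\[
M_j=\pi_j(\{y\,|\,|y-T_n|>K\sigma_n/2\})=\PP\left[|W_n|>K/2\,\big|\,\FF_j\right],\quad j\ge n,
\]
form a martingale. If $\sup_jM_j\le\eta$ and $|W_n|\le K/2$, then $r_n\le K\sigma_n$. By the maximal inequality,
\[
\PP[r_n>K\sigma_n]\le\left(1+\eta^{-1}\right)\PP[|W_n|>K/2].
\]
This shows that $r_n$ is a.s.\ finite. By Assumption~\ref{A-scale}, the right-hand side is at most $\tau/2$ for all $n$ when $K$ is large.\cqfd

\subsection{Proof of Theorem~\ref{T-main}}\label{P2}
We may assume that $\beta>0$. Choose $b\in(\beta,1/p)$ and $\zeta\in(0,1)$ with $b(1-\zeta)>\beta$. The sets $\{s\,|\,c_n(s)\ge\eps\mbox{ for all }n\ge1/\eps\}$ increase to $B^*$ when $\eps$ decreases to zero. It is therefore enough to prove (\ref{Eq-main}) with one of them, say $B$, in place of $B^*$.

Fix $\delta\in(0,\eps/12]$. By Lemma~\ref{L-mono} and the tightness of $|I_n|/\sigma_n$, we can choose $(r_n)$ and $K$ such that the event
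\[
\Omega_n=\{\sigma_n\le r_n\le K\sigma_n\mbox{ and }|I_n|\le K\sigma_n\}
\]
has probability at least $1-\delta^2/2$ for large $n$. The set $U_n=\{s\,|\,\PP_s[\Omega_n^c]\le\delta/2\}$ then satisfies $\nu(U_n)\ge1-\delta$. Let $q_n(s)$ be the smallest $q\ge0$ such that $\PP_s[r_n>q]\le\delta$. It is nonincreasing in $n$, finite for almost all $s$, and $\PP_s[r_n\ge q_n(s)]\ge\delta$. It follows that
\begin{equation}
\PP_s[|I_n|>Kq_n(s)]\le\frac{3\delta}2\le\frac\eps8\qquad\mbox{and}\qquad\PP_s[q_n(s)\le K\sigma_n]\ge\frac\delta2\qquad\mbox{for }s\in U_n.
\label{Eq-quant}
\end{equation}

We now show that $q_n(s)$ usually decreases by a factor $k^b$ when $n$ is multiplied by a suitable integer $k\ge32/(\eps\delta)$. Let $N=kn$, $z=K^2k^b$ and
\[
D_n=\left\{s\in B\cap U_n\cap U_N\,\left|\,q_N(s)>k^{-b}q_n(s)\right.\right\}.
\]
For $n\ge1/\eps$ we apply Proposition~\ref{P-basic} with $\ell=z\sigma_N$ and $C_i=A_N(4^iz)$, $0\le i\le m$. These sets are at distance at least $2\ell$ from each other. Let $s\in D_n$. By (\ref{Eq-quant}) and Chebyshev's Inequality, the $\PP_s$-probability that more than $\eps k/4$ block intervals are longer than $Kq_n(s)$ is at most $8/(\eps k)\le\delta/4$. By (\ref{Eq-quant}) again, with $\PP_s$-probability at least $\delta/2$,
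\[
Kq_n(s)\le Kk^bq_N(s)\le K^2k^b\sigma_N=\ell.
\]
Hence $\PP_s[E]\ge\delta/4$ and
\begin{equation}
\nu(D_n)\le(4/\delta)\,\PP[E\cap\{\bs\in B\}].
\label{Eq-Dn}
\end{equation}
Set $\lambda=\frac12\exp[-(4^mz)^p]$. If $\post_N(B^c)\le\lambda$ and $\pi_N(C_i)\ge2\lambda$ for all $i$, the minimum in (\ref{Eq-basic2}) is at least $\lambda$. Therefore
\[
\PP[E\cap\{\bs\in B\}]\le\lambda^{-1}e^{-\eps k/8}+\PP[\bs\in B,\;\post_N(B^c)>\lambda]+\sum_{i=0}^m\PP\left[\pi_N(A_N(4^iz))<e^{-(4^iz)^p}\right].
\]
The first term equals $2\exp[(4^mK^2)^pk^{bp}-\eps k/8]$ and tends to zero when $k\to+\infty$, because $bp<1$ and neither $m$ nor $K$ depends on $k$. For fixed $k$, the second one tends to zero when $n\to+\infty$ by (\ref{Eq-Doob}). The upper limit in $n$ of the third one tends to zero when $k\to+\infty$ by Assumption~\ref{A-tail}. In view of (\ref{Eq-Dn}) we can fix $k$ such that $\limsup_n\nu(D_n)\le\delta$, and then
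\begin{equation}
\limsup_n\,\nu\left(\left\{s\in B\,\left|\,q_{kn}(s)>k^{-b}q_n(s)\right.\right\}\right)\le3\delta.
\label{Eq-step}
\end{equation}

It remains to iterate. Let $J=\lfloor\log n/\log k\rfloor$ and let $Z_J(s)$ be the number of $j\in\{0,\ldots,J-1\}$ such that $q_{k^{j+1}}(s)>k^{-b}q_{k^j}(s)$. By (\ref{Eq-step}) and Markov's Inequality,
\[
\limsup_n\,\nu(\{s\in B\,|\,Z_J(s)>\zeta J\})\le3\delta/\zeta.
\]
When $Z_J(s)\le\zeta J$, monotonicity gives
\[
q_n(s)\le q_{k^J}(s)\le q_1(s)\,k^{-b(1-\zeta)J}\le q_1(s)\,(n/k)^{-b(1-\zeta)}.
\]
If $q_1(s)$ is finite, the right-hand side is smaller than $n^{-\beta}$ for large $n$. Moreover $\PP[\sigma_n>q_n(\bs)]\le\delta+\delta^2/2\le2\delta$ for large $n$. We conclude that
\[
\limsup_n\,\PP\left[\bs\in B\mbox{ and }\sigma_n>n^{-\beta}\right]\le3\delta/\zeta+2\delta,
\]
and $\delta$ is arbitrarily small.\cqfd

\subsection{Proof of Proposition~\ref{P-all}}\label{P3}
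We write $\theta$ as a series of independent terms and arrange for each partial sum to be disclosed at an almost deterministic sample size. For this we use additive secret sharing.

Let $W$ have distribution $G$ and set $u_j=e^{\sqrt j}$ and $v_j=u_j^{-\beta}$ for $j\ge0$. There exist independent variables $\xi_j$, $j\ge1$, independent of $W$, such that $v_jW+\xi_j$ is distributed as $v_{j-1}W$. The series $\sum_{j>J}\xi_j$ then converges in distribution, hence a.s., and its sum is distributed as $v_JW$. Let $\theta=\sum_{j\ge1}\xi_j$ and $\Sigma_j=\sum_{i\le j}\xi_i$. Choose a function $Y_j$ of $\Sigma_j$, taking finitely many values, such that $\PP[|Y_j-\Sigma_j|>v_j/j]\le j^{-2}$. Then $Y_j\to\theta$ a.s.

Let $m_j=\lceil\sqrt{u_j}\,\rceil$, $p_j=(\log m_j)/u_j$, and let $j_0\ge1$ be such that $\sum_{j\ge j_0}m_jp_j\le1$. For $j\ge j_0$, code the values of $Y_j$ by the elements of a finite cyclic group. Independently for each $j$, draw {\em shares} $s_{j,1},\ldots,s_{j,m_j}$ in this group, uniformly among those whose sum is the code of $Y_j$. The parameter $s$ is the array of all shares, $\nu$ is its distribution and $\psi(s)=\lim_jY_j$, with $\psi(s)=0$ if there is no finite limit. Under $P_s$, an observation equals $(j,i,s_{j,i})$ with probability $p_j$ for each pair $(j,i)$, and is a blank symbol with the remaining probability. This model is identifiable.

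Let $J_n$ be the largest level all of whose shares appear in the sample and let $T_n=Y_{J_n}$, with $J_n=T_n=0$ if there is no such level. The observed pairs $(j,i)$ determine $J_n$ and are independent of the $\xi_j$ and of the shares. Given these pairs, the observed shares of levels $j>J_n$ are uniform and independent of the $\xi_j$ and of the other levels, since each of these levels is incomplete. The remaining shares depend on $(\xi_j)$ only through $\xi_1,\ldots,\xi_{J_n}$. Given $\FF_n$, the variable $(\theta-\Sigma_{J_n})/v_{J_n}$ therefore has distribution $G$. It now suffices to prove that $u_{J_n}/n\to1$ in probability, for then $n^\beta v_{J_n}\to1$ and $n^\beta(T_n-\Sigma_{J_n})\to0$ in probability.

Let $\delta\in(0,1)$. If $j$ is the largest index with $(1+\delta)u_j\le n$, level $j$ is incomplete with probability at most $m_je^{-np_j}\le m_j^{-\delta}$. This tends to zero, and $u_j/n\to1/(1+\delta)$. If $u_j\ge(1+\delta)n$ and $n$ is large, the negative association of multinomial counts (Joag-Dev and Proschan, 1983) shows that level $j$ is complete with probability at most
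\[
\left[1-(1-p_j)^n\right]^{m_j}\le\exp\left[-m_j(1-p_j)^n\right]\le\exp\left[-m_j^{\delta/4}\right].
\]
The sum of these bounds over all such $j$ tends to zero.\cqfd

\subsection{Proof of Theorem~\ref{T-GP}}\label{P4}
The sequence $\sqrt n\,\omega_n$ is nondecreasing by definition, so it tends to infinity under either set of assumptions. Since the unit ball of $\HH$ is compact for the uniform norm and $\mu$ has full support, $\overline\omega_n\to0$. Let $S_R=\{t\in S\,|\,\|t\|_\infty\le R\}$. We only use radii $R$ such that $\nu(S_R)>0$ and the spheres of radii $R$ and $R+1$ are $\nu$-null. Arbitrarily large radii have these properties. The annuli $A_n(z)$ are defined with $\sigma_n=\omega_n$ and a posterior median $T_n$.

\begin{lemma}\label{L-GP}
There exist constants $C$ and $n_1$, which do not depend on the data, such that the following holds for $n\ge n_1$.

(a) The variances of $\psi$ under $\post_n(\cdot|S_R)$ and $\post_n(\cdot|S_{R+1})$ are at most $C\omega_n^2$.

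(b) If $\post_n(S_R)\ge7/8$, then $T_n$ is within $C\omega_n$ of the mean of $\psi$ under $\post_n(\cdot|S_R)$ and
\[
\post_n\left(S_{R+1}\cap\psi^{-1}(A_n(z))\right)\ge\exp[-Cz^2]\quad\mbox{for }C\le z\le1/(2\overline\omega_n).
\]
\end{lemma}
{\em Proof:} The posterior has a density proportional to $\exp[\sum_it(X_i)-n\Lambda(t)]$ with respect to $\nu$. Let $M=e^{2R+2}$. For $t\in S_{R+1}$ we have $M^{-1}\le f_t\le M$. The first two derivatives of $\Lambda$ at $t$ in a direction $g\in S$ are the mean and the variance of $g$ under $P_t$, hence
\begin{equation}
|\Lambda'(t)g|\le\sqrt M\|g\|_2\qquad\mbox{and}\qquad M^{-1}\|g\|_2^2\le\Lambda''(t)(g,g)\le M\|g\|_2^2.
\label{Eq-Lambda}
\end{equation}
We use the following consequence of the inequality of Brascamp and Lieb (1976, Theorem~4.1). Suppose that a probability on a convex subset of $\RR^d$ has density $e^{-U}$ with $U''(g,g)\ge\|g\|_*^2$ for some Euclidean norm $\|\cdot\|_*$. Then a smooth function $\varphi$ with $|\varphi'g|\le L\|g\|_*$ on this set has variance at most $L^2$.

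Replace $\nu$ by the distribution of a partial sum of its expansion in an orthonormal basis of $\HH$. By (\ref{Eq-Lambda}), the inequality applies to the corresponding posterior restricted to $S_R$ or $S_{R+1}$, with $\|g\|_*^2=\|g\|_{\HH}^2+nM^{-1}\|g\|_2^2$, and
\[
|\psi'(t)g|\le|g(x_0)|+\sqrt M\|g\|_2\le\left(\sqrt M\omega_n+M/\sqrt n\right)\|g\|_*\le2\sqrt M\omega_n\|g\|_*
\]
for large $n$. The variances are thus at most $4M\omega_n^2$. The partial sums converge uniformly a.s., and (a) follows by bounded convergence.

Let $K=2\sqrt{7M}$ and $\post_n(S_R)\ge7/8$. By Chebyshev's Inequality, the set $F$ of those $t\in S_R$ for which $\psi(t)$ is within $K\omega_n$ of its mean under $\post_n(\cdot|S_R)$ satisfies $\post_n(F)\ge3/4$. The median $T_n$ is therefore also within $K\omega_n$ of this mean, and $|\psi-T_n|\le2K\omega_n$ on $F$. Let $8K<z\le1/(2\overline\omega_n)$ and choose $g\in\HH$ with
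\[
g(x_0)=3z\omega_n/2\qquad\mbox{and}\qquad\|g\|_{\HH}^2+n\|g\|_2^2\le9z^2/4.
\]
Then $\|g\|_\infty\le3z\overline\omega_n/2\le1$. For $t\in F$ and $n$ large enough, independently of $z$, (\ref{Eq-Lambda}) gives $|\Lambda(t\pm g)-\Lambda(t)|\le(3z/2)\sqrt{M/n}\le z\omega_n/4$. The sets $F+g$ and $F-g$ are thus disjoint and contained in $S_{R+1}\cap\psi^{-1}(A_n(z))$. If $\widehat g$ denotes the measurable linear functional associated with $g$, the Cameron--Martin formula reads
\[
\post_n(F\pm g)=\int_F\exp\left[\pm\left(\sum_{i=1}^ng(X_i)-\widehat g(t)\right)-\frac{\|g\|_{\HH}^2}2-n\left(\Lambda(t\pm g)-\Lambda(t)\right)\right]d\post_n(t).
\]
We add the two identities and bound the sum of the integrands from below by twice their geometric mean. The linear terms cancel, and $\Lambda(t+g)+\Lambda(t-g)-2\Lambda(t)\le M\|g\|_2^2$ by (\ref{Eq-Lambda}). Therefore
\[
\post_n(F+g)+\post_n(F-g)\ge2\,\post_n(F)\exp\left[-\frac{\|g\|_{\HH}^2+nM\|g\|_2^2}2\right]\ge\exp\left[-\frac{9Mz^2}8\right],
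\]
which proves (b).\cqfd\vspace{2mm}

Let us prove (i). We have $\PP[\post_n(S_R)<7/8]\le8\nu(S_R^c)$ by Markov's Inequality. The lemma then implies that, for $K>C$ and $n\ge n_1$,
\[
\PP[|W_n|>K]\le9\nu(S_R^c)+C/(K-C)^2.
\]
It also implies that, for $p>2$ and large $z$, the upper limit in Assumption~\ref{A-tail} is at most $8\nu(S_R^c)$. Since $\nu(S_R^c)$ is arbitrarily small, both assumptions hold and Theorem~\ref{T-main} applies.

We turn to (ii). Replacing $I_n$ by the empty set when it is longer than $\ell_n$ does not change $\liminf_nc_n(s)$ for almost all $s$, so we assume that $|I_n|\le\ell_n$. If the conclusion fails, there exist $R$, $\eps>0$ and $B\subset S_R$ with $\nu(B)>0$ such that $c_n\ge\eps$ on $B$ for all $n\ge1/\eps$. For large $j$, let
\[
n_j=2^{j^2},\qquad k_j=\lceil16\eps^{-1}\log j\rceil,\qquad N_j=k_jn_j,\qquad w_j=\omega_{N_j}.
\]
Then $\ell_{n_j}/w_j=o(k_j^\beta(\log j)^{1/2-\beta})=o(\sqrt{\log j})$. Choose $z_j\ge\ell_{n_j}/w_j$ such that $z_j\to+\infty$ and $z_j=o(\sqrt{\log j})$. The closed $w_j$-neighbourhoods of the annuli $A_{N_j}(4^iz_j)$, $0\le i\le m$, are at distance at least $(2z_j-2)w_j>\ell_{n_j}$ from each other. We apply Proposition~\ref{P-basic} to them with $\ell=\ell_{n_j}$, in which case $E$ always holds. It selects one of the annuli, say $A^{(j)}$, in such a way that
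\[
\PP_s\left[{\rm dist}(\psi(s),A^{(j)})\le w_j\right]\le j^{-2}\quad\mbox{for all }s\in B.
\]
By the Borel--Cantelli Lemma, almost surely on $\{\bs\in B\}$,
\begin{equation}
{\rm dist}(\theta,A^{(j)})>w_j\quad\mbox{for all large }j.
\label{Eq-far}
\end{equation}

Let $T'_j$ be the mean of $\psi$ under $\post_{N_{j+1}}(\cdot|S_{R+1})$ and consider the events
\[
D_j=\left\{{\rm dist}(T'_j,A^{(j)})\le w_j/2\right\}\in\FF_{N_{j+1}},\qquad F_j=\left\{\bs\in S_{R+1}\mbox{ and }|\theta-T'_j|>w_j/2\right\}.
\]
By Lemma~\ref{L-GP}(a), $\PP[F_j]\le4Cw_{j+1}^2/w_j^2$, which is summable. Hence, almost surely, only finitely many $F_j$ occur and $\sum_j\PP[F_j|\FF_{N_j}]<+\infty$. Moreover,
\[
\PP[D_j|\FF_{N_j}]\ge\post_{N_j}\left(S_{R+1}\cap\psi^{-1}(A^{(j)})\right)-\PP[F_j|\FF_{N_j}].
\]
Almost surely on $\{\bs\in B\}$ we have $\post_{N_j}(S_R)\to1$ by (\ref{Eq-Doob}), and $4^mz_j\overline\omega_{N_j}\to0$. By Lemma~\ref{L-GP}(b), the first term on the right is then at least $\exp[-16^mCz_j^2]\ge j^{-1/2}$ for large $j$. Thus $\sum_j\PP[D_j|\FF_{N_j}]=+\infty$ a.s.\ on $\{\bs\in B\}$, and L\'evy's conditional form of the Borel--Cantelli Lemma shows that infinitely many $D_j$ occur there. But $\bs\in B$ and $D_j\setminus F_j$ imply that ${\rm dist}(\theta,A^{(j)})\le w_j$, which contradicts (\ref{Eq-far}).

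Finally, (\ref{Eq-Doob}), Lemma~\ref{L-GP}(a) and Chebyshev's Inequality show that the length of a credible interval is a.s.\ $O(\omega_n)$. The last assertion follows by choosing an admissible sequence $\ell_n$ such that $L_n\omega_n=o(\ell_n)$.\cqfd

\section*{References}
{\small\setlength{\parskip}{1mm}

BICKEL, P.J. and KLEIJN, B.J.K. (2012). The semiparametric Bernstein--von Mises theorem. {\it Ann. Statist.} {\bf 40}, 206-237.

BIRG\'E, L. (2015). About the non-asymptotic behaviour of Bayes estimators. {\it J. Statist. Plann. Inference} {\bf 166}, 67-77. ArXiv e-print 1402.3695.

BOGACHEV, V.I. (1998). {\it Gaussian Measures}. American Mathematical Society, Providence.

BRASCAMP, H.J. and LIEB, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.} {\bf 22}, 366-389.

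BROWN, L.D., LOW, M.G. and ZHAO, L.H. (1997). Superefficiency in nonparametric function estimation. {\it Ann. Statist.} {\bf 25}, 2607-2625.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. {\it Ann. Statist.} {\bf 43}, 2353-2383.

COX, D.D. (1993). An analysis of Bayesian inference for nonparametric regression. {\it Ann. Statist.} {\bf 21}, 903-923.

DOOB, J.L. (1949). Application of the theory of martingales. In {\it Le Calcul des Probabilit\'es et ses Applications}, 23-27. CNRS, Paris.

FREEDMAN, D. (1999). On the Bernstein--von Mises theorem with infinite-dimensional parameters. {\it Ann. Statist.} {\bf 27}, 1119-1140.

GHOSAL, S., GHOSH, J.K. and SAMANTA, T. (1995). On convergence of posterior distributions. {\it Ann. Statist.} {\bf 23}, 2145-2152.

GHOSAL, S. and van der VAART, A.W. (2017). {\it Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, Cambridge.

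JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. {\it Ann. Statist.} {\bf 11}, 286-295.

KLEIJN, B.J.K. and KNAPIK, B.T. (2012). Semiparametric posterior limits under local asymptotic exponentiality. ArXiv e-print 1210.6204.

KNAPIK, B.T., van der VAART, A.W. and van ZANTEN, J.H. (2011). Bayesian inverse problems with Gaussian priors. {\it Ann. Statist.} {\bf 39}, 2626-2657.

LOW, M.G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} {\bf 25}, 2547-2554.

MINSKER, S., SRIVASTAVA, S., LIN, L. and DUNSON, D.B. (2017). Robust and scalable Bayes via a median of subset posterior measures. {\it J. Mach. Learn. Res.} {\bf 18}(124), 1-40.

NEMIROVSKY, A.S. and YUDIN, D.B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.

SATO, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, Cambridge.

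SNIEKERS, S. and van der VAART, A.W. (2015). Credible sets in the fixed design model with Brownian motion prior. {\it J. Statist. Plann. Inference} {\bf 166}, 78-86.

SZAB\'O, B., van der VAART, A.W. and van ZANTEN, J.H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. {\it Ann. Statist.} {\bf 43}, 1391-1428.

}
\end{document}
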